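# Extremal Properties of Principal Curves and Self-consistent Sets without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G07; secondary 62H25, 49Q10.

*Key words and phrases.* Principal curves, self-consistency, second variation, Morse index, metric projection.

## Abstract

Duchamp and Stuetzle showed that a smooth principal curve of a smooth planar density is never a local minimum of the expected squared distance, provided that the support is a tube around the curve containing no ambiguity points. We remove these hypotheses. Let $X$ be any random vector in $\mathbf R^d$ with finite second moment, and let $\Gamma$ be any closed set. We prove that $\Gamma$ can be a local minimum under $C^\infty$-small deformations only if, almost surely, $X$ lies on $\Gamma$ or projects only onto isolated points of $\Gamma$. If $X$ has a density, every self-consistent set outside this exceptional class has infinite Morse index. For bounded, compactly supported densities satisfying a continuity condition, we compute the second variation exactly at an arbitrary closed set. Finally, two connected self-consistent $C^1$ hypersurfaces, closed and without boundary, must meet. So must two self-consistent Jordan curves of a planar density.

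## Contents

1. Introduction
2. The Projection onto a Closed Set
3. Principal Hypersurfaces Cross
4. The Second Variation
5. Extremal Properties of Self-consistent Sets
6. Conclusions and Open Problems

A. Proof of Theorem 2

## 1 Introduction

Curves, surfaces, graphs and finite sets of cluster centers are all fitted to data by one criterion: the mean squared distance from the observations to the fitted set should be small. For cluster centers the criterion behaves well, since a best set of $n$ centers cannot be improved by moving its points. For curves it does not. A principal curve is a critical point of the criterion, but in the cases that have been analyzed it is improved by a slight wiggle.

This suggests two questions. Which sets, smooth or not, can be local minima? And how many unstable directions do the other critical points have?

**Self-consistent sets:** Let $X$ be a random vector in $\mathbf R^d$ with $E|X|^2<\infty$, and let $\Gamma\subset\mathbf R^d$ be non-empty and closed. Write $\rho(x)$ for the distance from $x$ to $\Gamma$ and $\Pi(x)$ for the set of points of $\Gamma$ realizing it. If $\Pi(x)$ has several elements, $x$ is an *ambiguity point*. A *projection* is a Borel map $\pi$ with $\pi(x)\in\Pi(x)$. Set
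$$Y=\pi(X),\qquad R=X-Y,\qquad I[\Gamma]=E|R|^2 .$$

**Definition 1** (Hastie and Stuetzle (1989), Tarpey and Flury (1996)). The set $\Gamma$ is *self-consistent* if $E(R\mid Y)=0$ for some projection $\pi$.

A principal curve is a self-consistent curve. When $X$ has a density the choice of $\pi$ is immaterial.

For a bounded continuous vector field $u$, put $\Gamma_u=\{y+u(y):y\in\Gamma\}$. Let $\mathcal V$ be the space of smooth, compactly supported vector fields. Convergence in $\mathcal V$ means uniform convergence of all derivatives, with supports in a fixed ball. If $u_n\to0$ in $\mathcal V$, then $\mathrm{id}+u_n$ is eventually a diffeomorphism.

**Definition 2.** The set $\Gamma$ is a *local minimum* if there is no sequence $u_n\to0$ in $\mathcal V$ with $I[\Gamma_{u_n}]<I[\Gamma]$ for all $n$. It is *essentially discrete* if, with probability one, either $X\in\Gamma$ or every point of $\Pi(X)$ is isolated in $\Gamma$.

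This notion of local minimum is weak: it follows from local minimality in the Hausdorff distance or in any $C^k$ norm. A set without isolated points is essentially discrete only if $I[\Gamma]=0$.

**Earlier work:** Duchamp and Stuetzle (1994, 1996) studied smooth planar curves that are *admissible* for a smooth density. This means that the support contains no ambiguity points and is swept out diffeomorphically by normal segments. They computed the second variation of $I$ at an admissible principal curve and deduced that it is not a local minimum. They also proved that two such curves cross, under a condition at the endpoints. Martínez-Morales (2004) obtained the absence of local minima for smooth embeddings of compact manifolds, with data in a tubular neighborhood. At the other extreme, Pollard (1982) computed the Hessian of $I$ at a finite set.

Nonsmooth sets arise when length is constrained. Delattre and Fischer (2020) proved that a globally optimal curve of bounded length is not self-consistent unless $I=0$. O'Brien, Kobayashi and Kim (2025) and O'Brien (2026) proved analogous results for optimal connected sets and other loss functions. These results concern global minimizers of finite length. The competitor used by Delattre and Fischer is made by attaching short segments, so it is not a smooth deformation.

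**Summary of results:** The first item is our main result.

1. For every distribution with finite second moment, in every dimension, a closed set that is a local minimum is essentially discrete (Theorem 3). Thus a curve, surface, graph or fractal without isolated points is a local minimum only if it contains the support of $X$.
2. If $X$ has a density, every self-consistent set that is not essentially discrete has infinite Morse index (Theorem 4). No condition is placed on the density.
3. At every closed set, $I$ has an explicit second variation, provided that the density is bounded, compactly supported, and continuous off a set that is negligible in the sense of Theorem 2. The formulas of Duchamp and Stuetzle and of Pollard are its two extreme cases.
4. Two connected self-consistent sets meet if both are two-sided in a common region (Theorem 1). This covers admissible curves, closed $C^1$ hypersurfaces without boundary, and arbitrary Jordan curves of a planar density.

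The exception in (1) cannot be dropped, because a best set of $n$ centers is a local minimum. Nor can (1) be obtained from a second variation. Example 4 is a self-consistent Cantor set that is a strict local minimum along every fixed direction that moves it, and yet is not a local minimum.

**Notation and conventions:** We write $\Gamma'$ for the set of non-isolated points of $\Gamma$, $\mathcal H^k$ for Hausdorff measure, and $e_1,\dots,e_d$ for the standard basis. Borel selections from compact sets, including $\pi$, exist by the Kuratowski–Ryll-Nardzewski theorem. Convergence of measures is tested against continuous functions of compact support.

## 2 The Projection onto a Closed Set

A general closed set has no normal coordinates. This section provides substitutes for the Jacobian of those coordinates and for the fact that a principal curve has data on both sides.

### 2.1 The Derivative of the Projection

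Following Asplund (1969), consider the convex function
$$\psi(x)=\tfrac12\big(|x|^2-\rho(x)^2\big)=\max_{z\in\Gamma}\ell_z(x),\qquad \ell_z(x)=\langle x,z\rangle-\tfrac12|z|^2 .$$
The maximum is attained exactly on $\Pi(x)$, and the subdifferential $\partial\psi(x)$ is the convex hull of $\Pi(x)$. With $y=\pi(x)$ and $z\in\Gamma$ we have
$$\beta(x,z):=\ell_z(x)-\psi(x)=\langle x-y,z-y\rangle-\tfrac12|z-y|^2\le0. \tag{1}$$

Let $\mathcal A$ be the set of points with exactly two nearest points $y_+,y_-$. On $\mathcal A$ put $\nu=(y_+-y_-)/|y_+-y_-|$.

**Lemma 1.** *(a) For Lebesgue-almost every $x$, the set $\Pi(x)$ is a single point and there is a symmetric positive semidefinite matrix $P(x)$ such that*
$$\begin{aligned}\psi(x+h)&=\psi(x)+\langle\pi(x),h\rangle+\tfrac12\langle P(x)h,h\rangle+o(|h|^2),\\ \pi(x+h)&=\pi(x)+P(x)h+o(|h|).\end{aligned}\tag{2}$$

*(b) The distributional derivative $D\pi=D^2\psi$ is a locally finite, positive semidefinite matrix measure. Its trace $m$ does not charge the points with three or more nearest points, and*
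$$D\pi=P\,dx+|y_+-y_-|\,\nu\otimes\nu\;\mathcal H^{d-1}|_{\mathcal A}. \tag{3}$$

*Proof.* Part (a) is Alexandrov's theorem, in the form that includes differentiability of the subdifferential (Villani (2009), Theorem 14.25). The matrix $P$ is the density of the absolutely continuous part of $D^2\psi$.

The gradient of a convex function has locally bounded variation. Three nearest points lie on a sphere, so they are not collinear and force $\dim\partial\psi(x)\ge2$. The set where this happens is $\mathcal H^{d-1}$-null (Alberti, Ambrosio and Cannarsa (1992)). The derivative of a $BV$ function does not charge such sets (Ambrosio, Fusco and Pallara (2000), Lemma 3.76).

The map $\pi$ is continuous at points with one nearest point. At points of $\mathcal A$ it jumps from $y_-$ to $y_+$ in the direction $\nu$. Hence the jump part of $D\pi$ is the second term of (3).

It remains to exclude a Cantor part. Bianchini, De Lellis and Robyr (2011, Corollary 1.2) prove that the gradient of a viscosity solution of $H(\nabla\rho)=0$ has no Cantor part if $H$ is $C^2$ with Hessian between two positive multiples of the identity. Off $\Gamma$ this applies to $|\nabla\rho|^2=1$, and hence to $\pi=x-\rho\nabla\rho$. For $y\in\Gamma$ we have $|\pi(x)-y|\le2|x-y|$. Testing $m=\operatorname{div}(\pi-y)$ against a cutoff gives $m(B_r(y))\le C_dr^d$, so the restriction of $m$ to $\Gamma$ is absolutely continuous. ∎

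### 2.2 Self-consistency as a Two-sided Condition

**Proposition 1.** *Let $\Gamma$ be self-consistent.*

*(a) Almost surely there is a finite $C$ such that $|\langle R,z-Y\rangle|\le C|z-Y|^2$ for all $z\in\Gamma$.*

*(b) If $X$ has a density, then $P(X)\ne0$ almost surely on $\{Y\in\Gamma'\}$, and $\Pr(Y=y)=0$ for every $y\in\Gamma'$.*

*Proof.* Given $Y=y$, the law of $R$ has mean zero. By (1) it is carried by the closed convex set
$$C_y=\{r:2\langle r,z-y\rangle\le|z-y|^2\text{ for all }z\in\Gamma\}.$$
The mean of a probability measure lies in the relative interior of the convex hull of its support. So for each $r$ in the support, $-\epsilon r\in C_y$ for some $\epsilon>0$. The inequalities for $r$ and $-\epsilon r$ give (a).

Suppose that (a) and (2) hold at $x$, and that $y=\pi(x)\in\Gamma'$. With $C_1=C+\frac12$, equation (1) gives $\beta(x,z)\ge-C_1|z-y|^2$. Taking $h=2C_1(z-y)$, we find
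$$\psi(x+h)\ge\ell_z(x)+\langle z,h\rangle\ge\psi(x)+\langle y,h\rangle+\frac{|h|^2}{4C_1}.$$
As $z\to y$ in $\Gamma\setminus\{y\}$, this is incompatible with $P(x)=0$.

Finally, fix $y\in\Gamma'$ and a limit $\tau$ of directions $(z-y)/|z-y|$ as $z\to y$. By (a), $\langle X-y,\tau\rangle=0$ almost surely on $\{Y=y\}$. A hyperplane has probability zero. ∎

## 3 Principal Hypersurfaces Cross

Duchamp and Stuetzle prove their crossing theorem by comparing curvatures at a closest pair of points. We compare the means of two signed distances, which requires no curvature.

**Definition 3.** Let $\Omega$ be a set containing $\Gamma$, with $X\in\Omega$ almost surely. We call $\Gamma$ *two-sided in $\Omega$* if the following hold.

1. For each $x\in\Omega$, the segment from $x$ to $\pi(x)$ lies in $\Omega$.
2. There is a continuous $f:\Omega\to\mathbf R$ with $|f|=\rho$ such that, for almost every $y$, $f(X)$ is a linear function of $R$ under the conditional law given $Y=y$.

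**Example 1.** An admissible curve is two-sided in the support of the density, with $f$ the normal coordinate. A connected $C^1$ hypersurface without boundary that is closed in $\mathbf R^d$ is two-sided in $\mathbf R^d$, with $f$ the signed distance. In both cases $f(X)=\langle R,N(Y)\rangle$ for a unit normal field $N$.

A Jordan curve that is self-consistent for a planar density is also two-sided in $\mathbf R^2$, again with the signed distance. To see this, consider a typical $y$ at which the conditional law of $R$ is not concentrated at $0$. By Proposition 1(a), $X$ is confined to a line through $y$. There are also two open discs, disjoint from $\Gamma$ and tangent at $y$, centered on this line on opposite sides of $y$. If they lie in different components of $\mathbf R^2\setminus\Gamma$, condition 2 holds at $y$.

Otherwise a short piece of the line through $y$ can be closed up, inside the common component, to a simple polygon meeting $\Gamma$ only at $y$. The connected set $\Gamma\setminus\{y\}$ lies on one side of this polygon and avoids the discs. Hence there are a rational vector $q$ and an integer $n$ such that $\langle z-y,q\rangle>0$ whenever $z\in\Gamma$ and $0<|z-y|<1/n$. Two points with the same pair $(q,n)$ are at least $1/n$ apart. Such points are therefore countable, and by Proposition 1(b) they have probability zero.

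**Theorem 1.** *Let $\Gamma_1$ and $\Gamma_2$ be connected, self-consistent, and two-sided in the same set $\Omega$. Then $\Gamma_1\cap\Gamma_2\neq\emptyset$.*

*Proof.* Condition 2 and self-consistency give $Ef_1(X)=Ef_2(X)=0$. Suppose that the sets are disjoint. Since they are connected, we may choose signs so that $f_1>0$ on $\Gamma_2$ and $f_2<0$ on $\Gamma_1$. We claim that $f_2<f_1$ throughout $\Omega$, which contradicts the equality of the means.

Suppose that $f_1(x)\le0$. Then the segment from $x$ to $\pi_2(x)$ contains a point $z\ne\pi_2(x)$ of $\Gamma_1$. The function $f_2$ vanishes on this segment only at $\pi_2(x)$, and $f_2(z)<0$. Therefore
$$f_2(x)=-|x-\pi_2(x)|<-|x-z|\le f_1(x).$$
The case $f_2(x)\ge0$ is symmetric. In the remaining case $f_2(x)<0<f_1(x)$. ∎

**Remark 1.** Two-sidedness cannot be omitted. For the standard normal distribution in $\mathbf R^3$, the centered sphere of radius $E|X|$ is self-consistent. So is the centered circle of radius $E|(X_1,X_2)|$ in the plane $x_3=0$, and the two are disjoint.

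## 4 The Second Variation

For $u\in\mathcal V$, define
$$F(x,z)=\langle x-z,u(z)\rangle,\qquad w(x)=\nabla_zF(x,\pi(x))=Du(\pi(x))^{T}(x-\pi(x))-u(\pi(x)).$$
Put $F_t=F-\frac t2|u(z)|^2$. Expanding $|x-z-tu(z)|^2$ and minimizing over $z\in\Gamma$ gives, with $y=\pi(x)$,
$$\begin{aligned}\operatorname{dist}(x,\Gamma_{tu})^2&=|x-y-tu(y)|^2-2G(x),\\ G(x)&=\max_{z\in\Gamma}\big\{\beta(x,z)+t\,[F_t(x,z)-F_t(x,y)]\big\}\ge0 .\end{aligned}\tag{4}$$
Thus $2G(x)$ is what $x$ gains by changing its nearest point. When $X$ has a density, set
$$Q_0(u)=E|u(Y)|^2-E\langle P(X)w(X),w(X)\rangle\in[-\infty,\infty).$$

**Theorem 2.** *Suppose that $X$ has a density $p$, and let $\Gamma$ be any non-empty closed set. Let $0<t_n\to0$, let $u_n\to u$ in $\mathcal V$, and put*
$$\Delta_n=t_n^{-2}\Big(I[\Gamma_{t_nu_n}]-I[\Gamma]+2t_nE\langle R,u_n(Y)\rangle\Big).$$

*(a) We have $\limsup\Delta_n\le Q_0(u)$.*

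*(b) Suppose also that $p$ is bounded with compact support, and that its set of discontinuities is Lebesgue-null and meets $\mathcal A$ in an $\mathcal H^{d-1}$-null set. Then $\Delta_n$ converges to*
$$Q(u)=Q_0(u)-\int_{\mathcal A}\frac{\big(F(x,y_+)-F(x,y_-)\big)^2}{|y_+-y_-|}\,p(x)\,d\mathcal H^{d-1}(x).$$

The proof is deferred to Appendix A. If $\Gamma$ is self-consistent, the linear term in $\Delta_n$ vanishes.

**Example 2 (The Two Extreme Cases).** Let $\Gamma$ be an admissible plane curve with tangent $T$, normal $N$ and curvature $\kappa$, and let $u=fN$ on $\Gamma$. In normal coordinates $(s,v)$,
$$P=\frac{T\otimes T}{1-\kappa v},\qquad \langle w,T\rangle=vf',\qquad dx=(1-\kappa v)\,dv\,ds .$$
The integral over $\mathcal A$ is absent. With $\mu_k=\int v^kp\,dv$ we obtain
$$Q(u)=\int_\Gamma\big\{(\mu_0-\kappa\mu_1)f^2-\mu_2f'^2\big\}\,ds .$$
So $2Q$ is the second derivative in Theorem 3 of Duchamp and Stuetzle (1994).

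If instead $\Gamma$ is finite, then $P=0$ and $\mathcal A$ consists of the Voronoi faces. In this case $2Q$ is Pollard's Hessian.

**Example 3 (Parallel Segments).** Let $X$ be uniform on $[0,b]\times[0,a]$. Let $\Gamma$ consist of the $n$ vertical segments of length $a$ at abscissas $(i-\frac12)h$, where $h=b/n$. This set is self-consistent, and for $n>1$ the rectangle contains ambiguity points. Displace the $i$-th segment horizontally by $f_i(s)$. With $\sigma^2=h^2/12$,
$$Q=\frac h{ab}\int_0^a\Big\{\sum_{i=1}^n\big(f_i^2-\sigma^2f_i'^2\big)-\frac14\sum_{i=1}^{n-1}(f_i+f_{i+1})^2\Big\}\,ds .$$
Take $f_i(s)=\sin\big(\pi(i-\frac12)/n\big)\cos(2\pi s/\lambda)$, where $2a/\lambda$ is a positive integer. Then $Q$ is a positive multiple of $\sin^2(\pi/2n)-(2\pi\sigma/\lambda)^2$.

For $n=1$ the critical wavelength is the value $2\pi\sigma$ found by Duchamp and Stuetzle. For large $n$ the ambiguity points raise it to about $4n\sigma$.

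## 5 Extremal Properties of Self-consistent Sets

### 5.1 Local Minima

We return to an arbitrary distribution with finite second moment.

**Theorem 3.** *Every local minimum of $I$ is self-consistent and essentially discrete. In particular, a closed set without isolated points is a local minimum if and only if it contains the support of $X$.*

The proof offers each observation a second candidate $Z\in\Gamma$ for its nearest point, and then deforms $\Gamma$ by a wave. Conditioning on $Y$ to control the cost of a second candidate is an idea used by Delattre and Fischer (2020). High-frequency perturbation is the mechanism found by Duchamp and Stuetzle.

In the next two lemmas $\Gamma$ is self-consistent, $Z$ is a Borel function of $Y$ with values in $\Gamma$, and $H=Z-Y$ is bounded.

**Lemma 2.** *If $u$ is continuous and $|u|\le\alpha$, then*
$$I[\Gamma_u]-I[\Gamma]\le E(|H|+\alpha)^2-E\big|\langle R,u(Z)-u(Y)\rangle\big| .$$

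*Proof.* Put $V=\langle R,u(Z)-u(Y)\rangle$ and $K=|R-H|^2-|R|^2$. Since $Y$ is a nearest point, $K\ge0$. Compare $X$ with $Z+u(Z)$ when $V>0$, and with $Y+u(Y)$ otherwise. In both cases
$$\operatorname{dist}(X,\Gamma_u)^2\le|R|^2-2\langle R,u(Y)\rangle+K-2\max(V,0)+2\alpha|H|+\alpha^2 .$$
Self-consistency gives $E\langle R,u(Y)\rangle=0$, $EK=E|H|^2$ and $EV=0$. The last identity implies $2E\max(V,0)=E|V|$. ∎

**Lemma 3.** *Let $\alpha,\omega>0$, with $\omega|H|\le1$. There are unit vectors $e,\xi$ and a phase $\phi$ such that the plane wave $u(y)=\alpha e\cos(\omega\langle\xi,y\rangle+\phi)$ satisfies*
$$E\big|\langle R,u(Z)-u(Y)\rangle\big|\ge\frac{\alpha\omega}{3d}\,E\big(|R|\,|H|\big).$$

*Proof.* Average over independent, uniformly distributed $e$, $\xi$ and $\phi$. For $|a-b|\le1$, the mean of $|\cos(a+\phi)-\cos(b+\phi)|$ is
$$\frac4\pi\Big|\sin\frac{a-b}2\Big|\ge\frac{23}{12\pi}|a-b| .$$
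The mean of $|\langle r,e\rangle|$ is at least $\sqrt{2/(\pi d)}\,|r|$. This follows by writing a standard normal vector as its length, whose mean is at most $\sqrt d$, times $e$. The same bound holds for $\xi$.

The average of the left side is therefore at least $\frac{23}{6\pi^2d}\,\alpha\omega E(|R||H|)$. Since $23/(6\pi^2)>1/3$, some choice of $e,\xi,\phi$ works. ∎

*Proof of Theorem 3.* Let $\Gamma$ be a local minimum. Choose $\pi$ so that $\pi(x)\in\Gamma'$ whenever $\Pi(x)$ meets $\Gamma'$. For $u\in\mathcal V$,
$$I[\Gamma_{tu}]\le I[\Gamma]-2tE\langle R,u(Y)\rangle+t^2E|u(Y)|^2 .$$
Thus $E\langle R,u(Y)\rangle=0$ for all $u\in\mathcal V$, and $\Gamma$ is self-consistent.

Suppose that $\Gamma$ is not essentially discrete, so that $\Pr(R\ne0,\ Y\in\Gamma')>0$. Then there are $\delta>0$ and a bounded Borel set $S\subset\Gamma'$ such that $\Pr(Y\in S)>0$ and $E(|R|\mid Y)\ge\delta$ on $\{Y\in S\}$. Fix a smooth, compactly supported $\chi$ with $0\le\chi\le1$ that equals $1$ within distance $1$ of $S$.

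We first select a scale. For $k\ge1$ let
$$S_k=\{y\in S:\ 2^{-k-1}\le|z-y|\le2^{-k}\text{ for some }z\in\Gamma\},\qquad q_k=\Pr(Y\in S_k).$$
No point of $S$ is isolated in $\Gamma$, so each belongs to infinitely many $S_k$. Hence $\sum q_k=\infty$, and consequently $q_k\ge k^{-2}$ for infinitely many $k$. For such a $k$ put
$$s=2^{-k},\qquad \alpha=\frac s{2k},\qquad \omega=\frac{48\,d\,k}{\delta}.$$
We take $k$ so large that $\omega s\le1$.

When $Y\in S_k$, let $Z$ be a Borel choice of a point of $\Gamma$ with $s/2\le|Z-Y|\le s$. Otherwise let $Z=Y$. Then
$$E(|H|+\alpha)^2\le2s^2q_k+2\alpha^2,\qquad E(|R||H|)\ge\tfrac12\delta sq_k .$$
Let $u_k$ be $\chi$ times the wave of Lemma 3. The cutoff does not change $u(Z)-u(Y)$, so Lemma 2 gives
$$I[\Gamma_{u_k}]-I[\Gamma]\le2s^2q_k+\frac{s^2}{2k^2}-4s^2q_k\le-\tfrac32s^2q_k<0 .$$
The derivatives of $u_k$ of order $j$ are $O(k^{j-1}2^{-k})$. Hence $u_k\to0$ in $\mathcal V$ along our sequence of scales, a contradiction.

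The last assertion follows because a set with $I[\Gamma]=0$ is a global minimum. ∎

For connected sets every small scale is available, and the wavelength can be bounded in terms of the residuals alone.

**Corollary 1.** *Let $\Gamma$ be self-consistent and connected, with more than one point, and let $0<\lambda\le E|R|/(2d)$. For every sufficiently small $s>0$, some plane wave $u$ of wavelength $\lambda$ and amplitude $s$ satisfies $I[\Gamma_u]<I[\Gamma]$.*

*Proof.* If $s$ is less than half the diameter of $\Gamma$, connectedness allows us to choose $|H|\equiv s$. Take $\alpha=s$ and $\omega=2\pi/\lambda$. For $\omega s\le1$, Lemmas 2 and 3 give $I[\Gamma_u]-I[\Gamma]\le(4-4\pi/3)s^2<0$. ∎

In Theorem 3 the frequency grows as the amplitude shrinks. The next example shows that no fixed direction will do in general.

**Example 4 (A Cantor Set).** For a finite binary word $c$, let $n(c)$ be the integer with binary expansion $1c$. Let $b_1,b_2,\dots$ be independent fair bits, and put
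$$U=\sum_{j\ge1}b_j4^{-n(b_1\dots b_{j-1})}.$$
Two sequences with longest common prefix $c$ give values that differ by between $\frac23 4^{-n(c)}$ and $\frac43 4^{-n(c)}$. Let $X=(U,\pm1)$ with an independent fair sign, and let $\Gamma$ be the support of $Y=(U,0)$. Then $\Gamma$ is a self-consistent Cantor set with $I[\Gamma]=1$. By Theorem 3 it is not a local minimum.

Now fix $u\in\mathcal V$. By (1) and (4), there is a constant $L$ such that, for $0<t<1$,
$$G(X)\le\max_{z\in\Gamma}\big\{Lt|z-Y|-\tfrac12|z-Y|^2\big\}.$$
This is always at most $L^2t^2/2$. For any $\epsilon>0$ it is at most $L\epsilon t^2$, unless some $z\in\Gamma$ has $\epsilon t\le|z-Y|\le2Lt$.

That event requires the bits to begin with a word $c$ for which $4^{-n(c)}$ is comparable to $t$. For fixed $\epsilon$ the number of such words is bounded, and their lengths tend to infinity as $t\to0$. So the event has probability $o(1)$, and $EG(X)=o(t^2)$. Treating $-u$ in the same way, we get
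$$I[\Gamma_{tu}]=1+t^2E|u(Y)|^2+o(t^2).$$
The second variation is strictly positive for every $u$ that does not vanish identically on $\Gamma$.

### 5.2 The Morse Index

When $X$ has a density, the behavior of Example 4 is impossible.

**Theorem 4.** *Suppose that $X$ has a density, and that $\Gamma$ is self-consistent and not essentially discrete. For every $k\ge1$ there are $u_1,\dots,u_k\in\mathcal V$ and $c,\epsilon>0$ such that*
$$I[\Gamma_{a_1u_1+\dots+a_ku_k}]\le I[\Gamma]-c|a|^2\qquad\text{for all }a\in\mathbf R^k\text{ with }|a|<\epsilon .$$

*Proof.* The event $\mathcal E=\{R\neq0,\ Y\in\Gamma'\}$ has positive probability. By Proposition 1(b), $\operatorname{tr}P(X)>0$ almost surely on $\mathcal E$, and the measure $\Pr(\mathcal E\cap\{Y\in\cdot\,\})$ has no atoms. Choose $k$ points of its support. Choose cutoffs $0\le\chi_i\le1$ with disjoint compact supports, equal to $1$ on open balls $U_i$ about these points.

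Fix $i$. Choose $M$ so that $\mathcal E_i=\mathcal E\cap\{Y\in U_i,\ \operatorname{tr}P(X)\le M\}$ has positive probability. Consider the $2d^2$ fields
$$u(y)=\chi_i(y)\,g(\omega y_l)\,e_j,\qquad 1\le j,l\le d,\quad g\in\{\cos,\sin\}.$$
On $\mathcal E_i$ we have $w=\omega g'(\omega Y_l)R_je_l-g(\omega Y_l)e_j$, and so
$$\langle Pw,w\rangle\ge\tfrac12\omega^2g'(\omega Y_l)^2R_j^2P_{ll}-M .$$
Off $\mathcal E_i$ we use $\langle Pw,w\rangle\ge0$. The sum of $Q_0$ over these fields is therefore at most
$$2d^2(1+M)-\tfrac12\omega^2E\big(|R|^2\operatorname{tr}P(X)\,;\ \mathcal E_i\big).$$
This is negative for large $\omega$, so one of the fields, say $u_i$, has $Q_0(u_i)<0$.

Since the supports are disjoint, there is a $c>0$ with $Q_0(\sum a_iu_i)\le-2c|a|^2$ for all $a$. Suppose that the conclusion fails, for this $c$, along a sequence $a^{(n)}\to0$. Pass to a subsequence on which $a^{(n)}/|a^{(n)}|$ converges. Theorem 2(a), with $t_n=|a^{(n)}|$, then gives $-c\le-2c$, a contradiction. ∎

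An infinite index cannot be removed by finitely many constraints of the following kind.

**Corollary 2.** *Suppose that $X$ has a density and that $\Gamma$ is not essentially discrete. Let $J_1,\dots,J_q:\mathcal V\to\mathbf R$ satisfy $J_i(tu)=J_i(0)+tL_i(u)+o(t)$ with $L_i$ linear. Assume that some $v\in\mathcal V$ has $L_i(v)<0$ for all $i$. If $\Gamma$ is a local minimum among the deformations with $J_i(u)\le J_i(0)$ for all $i$, then $\Gamma$ is not self-consistent.*

*Proof.* Suppose that it is. The preceding proof, with $k=q+1$, yields a field $u$ with $Q_0(u)<0$ and $L_i(u)=0$ for all $i$. By Theorem 2(a) there is an $\epsilon>0$ such that $I[\Gamma_{t(u+\epsilon v)}]<I[\Gamma]$ for $0<t<\epsilon$. For small $t$ these deformations also decrease every $J_i$, a contradiction. ∎

The corollary applies to the length of a non-constant Lipschitz curve. It also applies to the $k$-dimensional area of a compact rectifiable set of finite positive area, for $k\ge1$. In both cases one takes $v(y)=-y$ near $\Gamma$. For densities, this extends the result of Delattre and Fischer from global to local minimizers, and from curves to surfaces.

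## 6 Conclusions and Open Problems

The instability found by Duchamp and Stuetzle does not depend on smoothness, admissibility or dimension. Corners, branch points and fractal structure do not produce a local minimum. At a local minimum, all of the fitting error comes from observations that project onto isolated points.

Our extremal theorems concern directions of descent. They do not assert that a direction of ascent exists at every self-consistent set. We have also not determined which infinite, essentially discrete sets are local minima.

Two further questions remain. Lemma 2 uses the quadratic loss, and it would be useful to know for which other losses Theorem 3 holds. We also do not know whether the crossing theorem extends to all topological spheres in dimensions three and higher.

## A Proof of Theorem 2

Write $t=t_n$, put $F_n(x,z)=\langle x-z,u_n(z)\rangle-\frac t2|u_n(z)|^2$, and let $G_n$ be the corresponding gain in (4). Then $F_n\to F$ and $\nabla_zF_n\to\nabla_zF$, uniformly in $z$ and locally uniformly in $x$. Moreover,
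$$\Delta_n=E|u_n(Y)|^2-\int p\,d\gamma_n,\qquad d\gamma_n=2t^{-2}G_n(x)\,dx. \tag{5}$$

### A.1 The Upper Bound

Fix $x$ at which (2) holds, and put $y=\pi(x)$ and $z_n=\pi(x+tw)=y+tPw+o(t)$. Since $\ell_{z_n}(x)=\psi(x+tw)-t\langle w,z_n\rangle$, we have
$$\beta(x,z_n)=-\tfrac12t^2\langle Pw,w\rangle+o(t^2),\qquad F_n(x,z_n)-F_n(x,y)=t\langle Pw,w\rangle+o(t).$$
Hence $\liminf2t^{-2}G_n(x)\ge\langle Pw,w\rangle$. Because $G_n\ge0$, Fatou's lemma and (5) prove (a).

### A.2 Comparison with Translations

For $b\in\mathbf R^d$ define
$$\Psi_b(x)=\psi(x+b)-\psi(x)-\langle b,\pi(x)\rangle=\max_{z\in\Gamma}\{\beta(x,z)+\langle b,z-\pi(x)\rangle\}\ge0 .$$
The maximum is attained at $\pi(x+b)$. Taylor's formula for distributions gives, for every test function $\varphi$,
$$\int\varphi\,\Psi_{tb}\,dx=t^2\int_0^1(1-s)\int\varphi(x-stb)\,\langle D\pi(dx)\,b,b\rangle\,ds .$$
Therefore
$$2t^{-2}\Psi_{tb}\,dx\to\langle D\pi\,b,b\rangle. \tag{6}$$

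For $a\ge0$ put $\Theta_a=\sum_{i,\pm}\Psi_{\pm a\sqrt d\,e_i}$. Since $|h|\le\sqrt d\max_i|h_i|$, we obtain
$$\beta(x,z)+a|z-\pi(x)|\le\Theta_a(x)\quad(z\in\Gamma),\qquad 2t^{-2}\Theta_{ta}\,dx\to2da^2m. \tag{7}$$

For $x$ in a bounded set, the functions $F_n(x,\cdot)$ have a common Lipschitz constant $L$, so $G_n\le\Theta_{Lt}$ there. Every subsequence of $\gamma_n$ thus has a further subsequence converging to a measure $\gamma=g\,m$, with $g$ locally bounded. Write $D\pi=M\,m$, and define
$$b(x)=\begin{cases}w(x),&\Pi(x)\text{ a single point},\\[1mm] \dfrac{F(x,y_+)-F(x,y_-)}{|y_+-y_-|}\,\nu,&x\in\mathcal A.\end{cases}$$
We shall prove that
$$g=\langle Mb,b\rangle\qquad m\text{-almost everywhere.} \tag{8}$$

This implies (b). It identifies the limit, so the whole sequence $\gamma_n$ converges. By (3), the discontinuities of $p$ form an $m$-null set, so $\int p\,d\gamma_n\to\int p\langle Mb,b\rangle\,dm$. Substituting (3) in this integral and using (5) gives $Q(u)$.

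### A.3 Localization

By Lemma 1 and the Besicovitch differentiation theorem, it suffices to prove (8) at a point $x_0$ with one or two nearest points $y_j$ at which
$$\frac{\gamma(B_r)}{m(B_r)}\to g(x_0),\qquad\frac{D\pi(B_r)}{m(B_r)}\to M(x_0)\qquad(r\to0).$$
Here $B_r$ is the ball about $x_0$. Put $b=b(x_0)$, fix $\theta\in(0,1)$, and set $\eta_n(x,z)=F_n(x,z)-\langle b,z\rangle$. Let $\Gamma^j$ be the part of $\Gamma$ in the closed ball of radius $\epsilon$ about $y_j$. If there are two nearest points, we require $3\epsilon<|y_1-y_2|$.

Consider the function $F(x_0,z)-\langle b,z\rangle$ of $z$. In the one-point case its gradient vanishes at $y_1$. In the two-point case it has equal values at $y_1$ and $y_2$. We can therefore choose $\epsilon$ and a bounded neighborhood $U$ of $x_0$ so that, for $x\in U$ and large $n$,
$$|\eta_n(x,z)-\eta_n(x,y)|\le\theta|z-y|. \tag{9}$$
This holds for $y,z\in\Gamma^1$ in the one-point case, and for $y,z$ in different pieces in the two-point case. For arbitrary $y,z$, the same inequality holds with $L_1=L+|b|$ in place of $\theta$.

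Shrink $U$ and increase $n$ so that $\pi(x)$, $\pi(x+(1-\theta)tb)$ and all maximizers in the definition of $G_n(x)$ lie in $\bigcup_j\Gamma^j$. This is possible because each of these points $z$ satisfies $\beta(x,z)\ge-Ct$. As $x\to x_0$ and $t\to0$, they can accumulate only on $\Pi(x_0)$.

Let superscript $j$ denote objects built from $\Gamma^j$ in place of $\Gamma$. We claim that, for almost every $x\in U$ and all $z\in\bigcup_j\Gamma^j$,
$$\beta(x,z)+\frac t\theta\big|\eta_n(x,z)-\eta_n(x,\pi(x))\big|\le W_n(x):=\Theta_t(x)+\sum_j\Theta^j_{L_1t/\theta}(x), \tag{10}$$
where the sum is omitted in the one-point case. If (9) applies to $z$ and $\pi(x)$, the claim follows from (7). Otherwise both points lie in the same $\Gamma^j$. Then $\psi(x)=\psi^j(x)$ and, almost everywhere, $\pi(x)=\pi^j(x)$, so we may apply (7) to $\Gamma^j$.

By (7), $2t^{-2}W_n\,dx\to2d\,m+m'$. Here $m'=0$ in the one-point case, and $m'=2d(L_1/\theta)^2(m^1+m^2)$ in the two-point case.

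### A.4 Identification of the Limit

Split the term $\beta$ as $(1-\theta)\beta+\theta\beta$. Do this first at a maximizer for $G_n$, and then at the maximizer $\pi(x+(1-\theta)tb)$ for $\Psi_{(1-\theta)tb}$. By (10), almost everywhere on $U$,
$$G_n\le(1-\theta)\Psi_{tb/(1-\theta)}+\theta W_n,\qquad \Psi_{(1-\theta)tb}\le(1-\theta)G_n+\theta W_n .$$
Passing to the limit with (6) gives two inequalities between measures on $U$:
$$\begin{aligned}\gamma&\le(1-\theta)^{-1}\langle D\pi\,b,b\rangle+\theta(2d\,m+m'),\\ (1-\theta)^2\langle D\pi\,b,b\rangle&\le(1-\theta)\gamma+\theta(2d\,m+m').\end{aligned}\tag{11}$$

We next show that $m'(B_r)/m(B_r)\to0$. Only the two-point case needs an argument. The functions $(\psi(x_0+rh)-\psi(x_0))/r$ converge locally uniformly to $\max_j\langle y_j,h\rangle$. Their Laplacians therefore converge to $|y_1-y_2|\,\mathcal H^{d-1}$ on a hyperplane through the origin. These Laplacians give the unit ball mass $r^{1-d}m(B_r)$, so
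$$\liminf_{r\to0} r^{1-d}m(B_r)>0 .$$
On the other hand, $x_0$ has only one nearest point in $\Gamma^j$. The same rescaling of $\psi^j$ has a linear limit, so $r^{1-d}m^j(B_r)\to0$. This proves the assertion.

Finally, evaluate (11) on $B_r$, divide by $m(B_r)$, and let $r\to0$. We obtain
$$g(x_0)\le\frac{\langle M(x_0)b,b\rangle}{1-\theta}+2d\theta,\qquad(1-\theta)^2\langle M(x_0)b,b\rangle\le(1-\theta)g(x_0)+2d\theta .$$
Letting $\theta\to0$ proves (8), and with it the theorem. ∎
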